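\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Positivity of random real polynomials\\ with many fixed coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a monic polynomial of large even degree $n$, set the $k-1$ coefficients after the leading one equal to zero, and draw the others independently from a law with mean zero, variance one, and a finite moment of some order greater than two. We prove that, uniformly for $1\le k\le n/2$, it has no real zero with probability of order $n^{-3/4}(k/\log 2k)^{3/8}$. King and Swaminathan had obtained the estimate $n^{-3/4+o(1)}$ for slowly growing $k$ and laws with all moments finite. Our estimate is a case of a general formula with an explicit error term. The formula allows a positive proportion of the coefficients to be fixed, anywhere in the polynomial, provided that the random coefficients are evenly spread over even and odd degrees and that the fixed values satisfy a nondegeneracy condition. If only the variance is finite, the estimates hold up to a factor $n^{o(1)}$.

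As an application, we find the order of magnitude of the proportion of totally complex numbers among the algebraic integers of large even degree $n$ whose first $k-1$ powers have trace zero, for $k\le n/2$.
\end{abstract}

\section{Introduction}

Throughout this paper, $\xi,\xi_0,\xi_1,\dots$ are independent and identically distributed real random variables with $\E\xi=0$ and $\E\xi^2=1$. For a random function $f$, put
\[
P(f):=\P\big(f(x)>0\text{ for all }x\in\R\big).
\]
Our basic example is the polynomial with $k\ge1$ fixed leading coefficients
\[
f_{n,k}(x):=x^n+\sum_{i=0}^{n-k}\xi_ix^i\qquad(n\text{ even}),
\]
for which $P(f_{n,k})$ is the probability of having no real zero.

When $\xi$ has moments of all orders, Dembo, Poonen, Shao, and Zeitouni \cite{DPSZ} showed that a fully random polynomial of even degree $n$ is positive with probability $n^{-b+o(1)}$. It is now known that $b=3/4$ \cite{PS,FTZ}. Under the same moment assumption, King and Swaminathan \cite[Theorems 1, 4, and 8]{KS} proved that $P(f_{n,1})=n^{-3/4+o(1)}$. They obtained the same estimate for any nondegenerate choice of boundedly many coefficients at the top, and for $f_{n,k}$ when $\log k=o(\sqrt{\log n})$, or $\log k=o(\log n)$ if $\xi$ is Gaussian. Their work leaves two questions open.
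\begin{enumerate}
\item How many coefficients can be fixed before the exponent $3/4$ changes, and what replaces it?
\item Can the probability be found to within a constant factor, uniformly in the number of fixed coefficients?
\end{enumerate}
For $f_{n,k}$ the answers are as follows.

\begin{theorem}\label{thm-gap}
Let $n$ be even, let $k\ge1$, and put $N=n-k$. Suppose that $\E|\xi|^{2+\kappa}<\infty$ for some $\kappa>0$. Then, for all sufficiently large $N$ and uniformly in $k$,
\[
P(f_{n,k})\asymp N^{-3/8}\Big(1+\frac{N\log 2k}{k}\Big)^{-3/8}.
\]
In particular,
\[
P(f_{n,k})\asymp n^{-3/4}\Big(\frac{k}{\log 2k}\Big)^{3/8}\qquad\text{for }1\le k\le n/2 .
\]
If only the variance is assumed finite, these estimates hold up to a factor $N^{o(1)}$ as $N\to\infty$, uniformly in $k$.
\end{theorem}

Thus, as $n-k\to\infty$, we have $P(f_{n,k})=n^{-3/4+o(1)}$ if and only if $k=n^{o(1)}$, whatever the law of $\xi$.

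The shape of the answer has a simple explanation. On each side of each of the points $\pm1$ there are about $\log N$ logarithmic scales at which a zero may occur. A scale at which the random terms dominate costs a factor $e^{-3/16}$, and a scale at which the fixed terms dominate costs nothing. In $f_{n,k}$, the term $x^n$ takes over when $\log|x|$ reaches the order of $(\log 2k)/k$. Theorem~\ref{thm-main} makes this accounting rigorous for a much larger class of polynomials.

\subsection{Generalizations of Theorem~\ref{thm-gap} to other sets of fixed coefficients}

Let $R$ be a finite set of nonnegative integers with least element $r$ and greatest element $r+N$, let $m\colon\R\to\R$ be continuous, and consider
\[
f(x):=m(x)+\sum_{i\in R}\xi_ix^i .
\]
The case of interest is $m(x)=\sum_{i\in S}c_ix^i$, where $S=\{0,\dots,n\}\smallsetminus R$ indexes the fixed coefficients. Fix a density $\rho\in(0,1]$, a nonincreasing function $\delta\colon[1,\infty)\to(0,\infty)$ that tends to zero, and a constant $K\ge1$. Implied constants, constants named $C$ or $c$, and the meaning of ``sufficiently large'' may depend on these and on the law of $\xi$. They do not otherwise depend on $R$ or $m$.

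\begin{definition}
The set $R$ is \emph{balanced} if, for every $1\le s\le N$, the number of its elements of either parity in each of the intervals $[r,r+s)$ and $(r+N-s,r+N]$ differs from $\rho s/2$ by at most $\delta(s)s$. We speak of the \emph{regular case} if $\E|\xi|^{2+\kappa}<\infty$ and $\delta(s)=O(s^{-\kappa})$ for some $\kappa>0$.
\end{definition}

For example, an interval of integers is balanced with $\rho=1$ and $\delta(s)=1/s$. For $x\in\R^*:=\R\smallsetminus\{0\}$, define
\[
\tau(x):=\min\Big\{N,\max\Big\{1,\frac1{|\log|x||}\Big\}\Big\},\qquad w(x):=\max\{|x|^r,|x|^{r+N}\},
\]
with $\tau(\pm1)=N$, and put
\[
\sigma:=w\sqrt{\rho\tau/2},\qquad \gamma:=-m/\sigma .
\]
Here $\sigma$ is the typical size of the random part of $f$, and $\gamma$ is the barrier that the normalized random part must stay above.

The four \emph{arcs} are $(0,1]$, $[-1,0)$, $(1,\infty)$, and $(-\infty,-1)$. On each of them $\log\tau$ is monotone, with range $[0,\log N]$. A \emph{cell} is the part of an arc on which $j\le\log\tau\le j+1$, for an integer $0\le j\le\log N$. For a function $h$ on $\R^*$, let $\|h\|:=\sum_I\sup_I|h|$, where $I$ runs over the cells. Set
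\[
\Lambda=\Lambda(\gamma):=\int_{\{1<\tau<N,\ |\gamma|\le1\}}\frac{dx}{|x\log|x||},\qquad
\Theta=\Theta(\gamma):=\big\|\min\{|\gamma|,1/|\gamma|\}\big\| .
\]
Thus $\Lambda\le4\log N$ is the total length, in the variable $\log\tau$, of the scales at which the random part dominates. The quantity $\Theta$ is a weighted count of the scales at which the two parts are comparable.

Fixed coefficients can make positivity impossible, so a lower bound needs a hypothesis. Ours extends the niceness condition of \cite{KS}, whose name we keep. Let $\mc V$ be the support of the law of $\xi$.

\begin{definition}\label{def-nice}
The data $(R,m)$ are \emph{nice} if
\begin{enumerate}
\item[(i)] $\gamma\le K$ on $\R^*$, and $m(0)>0$ if $r>0$;
\item[(ii)] there are $a_i\in\mc V\cap[-K,K]$, for $i\in R$, such that $m(x)+\sum_{i\in R}a_ix^i\ge K^{-1}\tau(x)w(x)$ for all $x\in\R^*$ with $\tau(x)\le\sqrt N$.
\end{enumerate}
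\end{definition}

Condition (ii) concerns a single member of the family. Our main result is the following.

\begin{theorem}\label{thm-main}
There are numbers $\mc E_N\ge1$, depending only on $N$, $\rho$, $\delta$, and the law of $\xi$, with $\mc E_N=o(\log N)$ in general and $\mc E_N=O(1)$ in the regular case, for which the following holds. If $R$ is balanced, the data are nice, and $N$ is sufficiently large, then
\[
\log P(f)=-\frac3{16}\Lambda+O(\Theta+\mc E_N).
\]
The upper bound holds without niceness.
\end{theorem}

We deduce Theorem~\ref{thm-main} from a comparison with a Gaussian model, which remains informative when $\Theta$ is large. Let $Y$ be the centered stationary Gaussian process with covariance $\operatorname{sech}((t-t')/2)$. Take an independent copy $Y_a$ for each arc $a$, and put $G(x):=Y_a(\log\tau(x))$ for $x\in a$. For $\beta\colon\R^*\to[-\infty,\infty)$, define
\[
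Q(\beta):=\P(G\ge\beta\text{ on }\R^*).
\]

\begin{theorem}\label{thm-compare}
Let $R$ be balanced and let $N$ be sufficiently large. With $\mc E_N$ as above:
\begin{enumerate}
\item[(a)] if the data are nice, then $P(f)\ge e^{-C\mc E_N}Q(\gamma)$;
\item[(b)] in all cases, $P(f)\le e^{C\mc E_N}Q(\min\{\gamma,0\})$;
\item[(c)] if $\gamma\le K$ and $\xi$ has moments of all orders, then $P(f)\le e^{C\mc E_N}Q(\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop-gauss}
If $\beta\colon\R^*\to(-\infty,K]$ is continuous, then $\log Q(\beta)=-\frac3{16}\Lambda(\beta)+O(1+\Theta(\beta))$.
\end{proposition}

Replacing $\gamma$ by $\min\{\gamma,0\}$ cannot decrease $\Lambda$ or increase $\Theta$. Hence Theorem~\ref{thm-main} follows at once from Theorem~\ref{thm-compare}(a),(b) and Proposition~\ref{prop-gauss}.

We give three more consequences. The first allows the fixed coefficients to be scattered through the polynomial.

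\begin{corollary}\label{cor-scatter}
Let $n$ be even and large, let $m(x)=\sum_{i\in S}c_ix^i$ with $S\subset\{0,\dots,n\}$, and let $R$ be the complement of $S$. Suppose that $R$ is balanced, that $N\ge n-K$, and that for $1\le s\le n+1$ and both signs,
\[
\Big|\sum_{i\in S,\ i<s}(\pm1)^ic_i\Big|+\Big|\sum_{i\in S,\ i>n-s}(\pm1)^ic_i\Big|\le\delta(s)\sqrt s .
\]
If the data are nice, then $P(f)=n^{-3/4+o(1)}$, and $P(f)\asymp n^{-3/4}$ in the regular case. The upper bounds hold without niceness.
\end{corollary}

\begin{remark}\label{rmk-examples}
Niceness is automatic in Corollary~\ref{cor-scatter}, for a suitable $K$, if $0,n\in R$ and either $\xi$ is unbounded above, or $\xi$ is symmetric and all $c_i$ vanish. For symmetric $\xi$ one may therefore keep only the degrees in a union of residue classes to a fixed odd modulus, containing $0$ and $n$, without changing the exponent.

The square root in the corollary cannot be replaced by a larger power. Let $\xi$ be Gaussian and $1/2<\theta<1$. Let $S$ consist of even integers other than $0$ and $n$, with $\asymp s^{\theta}$ of them within distance $s$ of each end for all large $s\le n$. If $c_i=1$ for $i\in S$, then $P(f)\asymp1$.
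\end{remark}

The second is the setting of \cite[Theorem 4]{KS}.

\begin{corollary}\label{cor-KS}
Fix a finite set $T$ of nonnegative integers and real numbers $g_l$ for $l\in T$, with $g_0>0$ if $0\in T$. For even $n$, let $f_n$ be obtained from $\sum_{i\le n}\xi_ix^i$ by giving $x^{n-l}$ the coefficient $g_l$ for each $l\in T$. Assume:
\begin{enumerate}
\item[$(*)$] there is an even $s$ with $T\subset\{0,\dots,s-1\}$, and there are $g_l\in\mc V$ for the remaining $l<s$, such that $\sum_{l<s}g_ly^l>0$ on $(-1,1)$.
\end{enumerate}
Then $P(f_n)=n^{-3/4+o(1)}$. If $\E|\xi|^{2+\kappa}<\infty$ for some $\kappa>0$, then $P(f_n)\asymp n^{-3/4}$ for large $n$. If $0\in\mc V$ and $(*)$ fails, then $P(f_n)=0$ for every even $n\ge\max T$.
\end{corollary}

Condition $(*)$ follows from the niceness condition of \cite[Definition 3]{KS} once the sign there is specified.\footnote{That definition asks only for the absence of zeros, which gives positivity when the leading coefficient is fixed. When it is random, positivity has to be required. For instance, let $\xi=\pm1$, $T=\{2\}$, and $g_2=-100$. Then $-1+y-100y^2+y^3$ has no zero in $(-1,1)$, but $f_n(2)$ is always negative.} The third consequence shows that the values of the fixed coefficients affect the exponent.

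\begin{corollary}\label{cor-ones}
Let $n$ be even and large, let $1\le k\le n/2$, and let $f(x)=x^n+x^{n-1}+\dots+x^{n-k+1}+\sum_{i\le n-k}\xi_ix^i$. If $\E|\xi|^{2+\kappa}<\infty$ for some $\kappa>0$, then
\[
P(f)\asymp\left(\frac{k\log(2+k^2/n)}{n^3(1+n/k^2)\log2k}\right)^{3/16}.
\]
\end{corollary}

For $k=n^{\theta+o(1)}$, the exponent in Corollary~\ref{cor-ones} is $\frac34-\frac9{16}\theta$ when $\theta\le\frac12$ and $\frac9{16}-\frac3{16}\theta$ when $\theta\ge\frac12$. In Theorem~\ref{thm-gap} it is $\frac34-\frac38\theta$.

\begin{remark}\label{rmk-threshold}
Fix $\kappa>0$. Theorem~\ref{thm-main}, and the estimates deduced from it, remain valid if the event $f>0$ is replaced by $f>t\sqrt{\E f^2}$, for a real number $t$ with $|t|\le N^{-\kappa}$. By monotonicity, this covers the thresholds allowed in \cite[Theorems 4 and 8]{KS}.
\end{remark}

\subsection{Application to algebraic integers with vanishing traces}

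Give an algebraic integer with minimal polynomial $x^n+p_1x^{n-1}+\dots+p_n$ the height $\max_i|p_i|^{1/i}$. The following is a counterpart of the totally complex case of \cite[Corollary 10]{KS}.

\begin{corollary}\label{cor-alg}
Let $n$ be even and large, and let $1\le k\le n/2$. Order by height the algebraic integers $\alpha$ of degree $n$ with $\operatorname{Tr}(\alpha^l)=0$ for $1\le l<k$. The density of those with no real conjugate is $\asymp n^{-3/4}(k/\log2k)^{3/8}$, with absolute implied constants.
\end{corollary}

\subsection{Related earlier work}

The closest work is \cite{KS}. It builds on \cite{DPSZ}, from which we take the process $Y$, the passage to a Gaussian model by strong approximation, and the construction of positive polynomials from a periodic pattern of coefficients. The value $b=3/4$ was found by Poplavskyi and Schehr \cite{PS}. FitzGerald, Tribe, and Zaboronski \cite{FTZ} proved an asymptotic formula for the persistence probability of $Y$ that includes the constant factor. Their formula is the only exact computation that we use.

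For polynomials without fixed coefficients, Dembo and Mukherjee \cite{DM} treated Gaussian coefficients with regularly varying variances. Ghosal and Mukherjee \cite{GM} then showed that finite variance suffices for the exponent to be universal. Like them, we split the polynomial into independent blocks on geometric scales. Their theorem for identically distributed coefficients corresponds to the first assertion of Corollary~\ref{cor-KS} with $T=\varnothing$. The distinction between scales where the mean dominates and scales where the noise dominates also underlies the comparison principles of Do \cite{Do} and of Do, Nguyen, and O'Rourke \cite{DNO}, which concern the mean and fluctuations of the number of real zeros.

The effect of moving a Gaussian barrier has been estimated by Aurzada and Dereich \cite{AD}, using the Cameron--Martin formula, and for constant levels by Feldheim, Feldheim, and Mukherjee \cite{FFM}. We need a bound that loses only a constant factor under a summable perturbation, and we obtain one in Lemma~\ref{lem-lip} from log-concavity. The other main step is to replace the blocks on which the Gaussian approximation fails, at a cost whose conditional expectation is small.

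We do not determine limiting constants, and we do not treat the probability of exactly $j\ge1$ real zeros, which is also studied in \cite{DPSZ,KS}.

\subsection{Organization}

Proposition~\ref{prop-gauss} is proved in \S\ref{sec-gauss} and Theorem~\ref{thm-compare} in \S\ref{sec-general}. In both sections the preliminaries are followed by the lower bound and then the upper bound. The remaining statements are deduced from Theorem~\ref{thm-main} in \S\ref{sec-apps}.

\section{Proof of Proposition~\ref{prop-gauss} --- the Gaussian model}\label{sec-gauss}

In this section constants depend only on $K$. Write $Q_E(\beta):=\P(G\ge\beta\text{ on }E)$; this is $Q$ evaluated at the barrier that equals $\beta$ on $E$ and $-\infty$ elsewhere. We use three known facts.
\begin{enumerate}
\item[(G1)] $Q(\max\{\beta,\beta'\})\ge Q(\beta)Q(\beta')$. This is Slepian's inequality \cite{Sl}, as $G$ has nonnegative covariances.
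\item[(G2)] $\log Q(\beta)$ is concave in $\beta$. This is the log-concavity of Gaussian measures \cite{Pr}.
\item[(G3)] $\P(Y\ge0\text{ on }[0,T])\asymp e^{-3T/16}$ for $T\ge0$.
\end{enumerate}
The event $\{G\ge\beta\}$ is an intersection of closed half-spaces in the separable space $C([0,\log N])^4$, hence a countable such intersection. So (G1) and (G2) follow from their finite-dimensional versions.

For (G3), it is proved in \cite[\S1 and \S3.1]{FTZ} that a power series with independent standard normal coefficients has no zero in $[-1+2\eps,1-2\eps]$ with probability $(c+o(1))\eps^{3/8}$ as $\eps\downarrow0$, where $c>0$. After normalization, the substitution $x=\tanh(t/2)$ turns the series into $Y$ and the interval into one of length $2\log((1-\eps)/\eps)$. Since $Y$ is symmetric and almost surely has no multiple zero, (G3) follows.

We also note that $\P(Y\ge\ell\text{ on }[0,1])>0$ for every $\ell$, because $Y(t)-Y(0)\operatorname{sech}(t/2)$ is independent of $Y(0)$. By (G1), $Q(\beta)>0$ whenever $\beta$ is bounded above.

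\subsection{Moving the barrier}

\begin{lemma}\label{lem-lip}
If $\beta\le K$ and $0\le h\le K$, then $Q(\beta+h)\ge e^{-C\|h\|}Q(\beta)$ and $Q(\beta-h)\le e^{C\|h\|}Q(\beta)$.
\end{lemma}

\begin{proof}
Form a random collection $\mc I$ of cells by including each cell $I$ with probability $K^{-1}\sup_Ih$. Let $h_{\mc I}$ equal $K$ on the union of these cells and $0$ elsewhere. Then $\E h_{\mc I}\ge h$ pointwise. Put $p:=\P(Y\ge2K\text{ on }[0,1])$. By (G1), $Q(\beta+h_{\mc I})\ge p^{|\mc I|}Q(\beta)$. By (G2),
\[
\log Q(\beta+h)\ge\E\log Q(\beta+h_{\mc I})\ge\log Q(\beta)+K^{-1}\|h\|\log p .
\]
The second inequality is the first one with $\beta-h$ in place of $\beta$.
\end{proof}

The next lemma treats a large perturbation concentrated near one scale. For $v>0$ and integers $j\ge1$, let
\[
\psi(v):=v^{2/5}e^{-v/5},\qquad\psi_j(x):=\psi\big(e^j/\tau(x)\big).
\]
Then $\|\psi_j\|\le C$ and $\sum_j\psi_j\le C$.

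\begin{lemma}\label{lem-gain}
There is $A=A(K)\ge1$ such that, for all $\beta\le K$, $j\ge1$, and $z\ge0$,
\[
Q(\beta-z\psi_j)\le(1+Cz+Cz^A)\,Q(\beta).
\]
If $\beta\le0$, one may take $A=19/10$.
\end{lemma}

\begin{proof}
For $z\le3$ this follows from Lemma~\ref{lem-lip}, applied with a larger $K$ if necessary. Let $z>3$, write $v=e^j/\tau(x)$, and let $D$ be the set on which $z^{-5/2}\le v\le10\log z$. We have $z\psi(v)\le(z^{5/2}v)^{2/5}$ for $v<z^{-5/2}$, and $z\psi(v)\le v^{2/5}e^{-v/10}$ for $v>10\log z$. Hence $\|z\psi_j\one_{D^c}\|\le C$. By Lemma~\ref{lem-lip} and (G1),
\[
Q(\beta-z\psi_j)\le Q_{D^c}(\beta-z\psi_j)\le CQ_{D^c}(\beta)\le CQ(\beta)/Q_D(\beta).
\]
On $D$, the values of $\log\tau$ lie in an interval of length $T=\frac52\log z+\log(10\log z)$. So $Q_D(\beta)\ge e^{-CT}$ by (G1). If $\beta\le0$, then (G3), applied on the four arcs, gives $Q_D(\beta)\ge ce^{-3T/4}\ge c'z^{-19/10}$.
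\end{proof}

The inequality $19/10<2$ is the reason that finite variance will suffice.

\subsection{Lower bound}

Let $\beta$ be as in Proposition~\ref{prop-gauss}, and write $\Lambda,\Theta$ for $\Lambda(\beta),\Theta(\beta)$. For a cell $I$, put $\theta_I:=\sup_I\min\{|\beta|,1/|\beta|\}$. Call $I$ \emph{mixed} if $\theta_I\ge1/(2K)$. There are at most $2K\Theta$ mixed cells. On any other cell, $|\beta|$ avoids $[1/(2K),2K]$. Since $\beta$ is continuous and at most $K$, such a cell is either \emph{exposed}, meaning $|\beta|\le\theta_I$ on $I$, or \emph{sheltered}, meaning $\beta\le-1/\theta_I$ on $I$.

Neighboring cells of an arc share a point, so an exposed cell cannot neighbor a sheltered one. Let $E$ be the union of the exposed cells. In the variable $\log\tau$, and counting all four arcs, $E$ consists of $O(1+\Theta)$ intervals of total length $\Lambda+O(\Theta)$. Applying (G1) and (G3) to $E$ and to its complement gives
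\begin{equation}\label{eq-E}
\log Q_E(0)\ge-\tfrac3{16}\Lambda-C(1+\Theta),\qquad
\log Q_{E^c}(0)\ge-\tfrac3{16}(4\log N-\Lambda)-C(1+\Theta).
\end{equation}
Since $\|\beta\one_E\|\le\Theta$, Lemma~\ref{lem-lip} gives
\begin{equation}\label{eq-E2}
\log Q_E(\beta)=\log Q_E(0)+O(\Theta).
\end{equation}
For a mixed cell, $Q_I(\beta)\ge c$. For a sheltered cell, Markov's inequality for $\max_{[0,1]}|Y|$ gives $Q_I(\beta)\ge\max\{c,1-C\theta_I\}$. In both cases $Q_I(\beta)\ge e^{-C'\theta_I}$. So (G1) gives $Q(\beta)\ge e^{-C'\Theta}Q_E(\beta)$, and the lower bound follows from \eqref{eq-E} and \eqref{eq-E2}.

\subsection{Upper bound}

By (G1) and (G3), $Q_E(0)Q_{E^c}(0)\le Q(0)\le CN^{-3/4}$. The second inequality in \eqref{eq-E} therefore gives $\log Q_E(0)\le-\frac3{16}\Lambda+C(1+\Theta)$. As $Q(\beta)\le Q_E(\beta)$, the upper bound follows from \eqref{eq-E2}. This proves Proposition~\ref{prop-gauss}.

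\section{Proof of Theorem~\ref{thm-compare} --- general coefficients}\label{sec-general}

\subsection{Notation and setup}

For $i\in R$, put $d(i):=\min\{i-r,\,r+N-i\}$ and $p_i(x):=x^i/w(x)$. The \emph{near end} of $R$ is $r$ if $|x|\le1$ and $r+N$ if $|x|>1$. If $D$ is the distance from $i$ to the near end, then $|p_i(x)|=e^{-D|\log|x||}$. Consequently
\begin{equation}\label{eq-p}
|p_i|\le\min\{1,2e^{-d(i)/\tau}\},\qquad\text{and}\qquad |p_i|\ge e^{-D/\tau}\quad\text{if }\tau>1,
\end{equation}
with equality in the last inequality if $1<\tau<N$.

Let $J:=\lfloor\log N\rfloor$. Put $b_0:=0$, $b_j:=e^j$ for $1\le j<J$, and $b_J:=\infty$. For $1\le j\le J$, the $j$th \emph{block} is $R_j:=\{i\in R:b_{j-1}\le d(i)<b_j\}$. For $j<J$ it has a lower part and an upper part, and dividing these by parity gives four \emph{strings}. The block $R_J$ is divided by parity into two strings. Every string of $R_j$ has $O(e^j)$ elements. Since $R$ is balanced, it has $\asymp e^j$ elements when $j$ is large. A \emph{segment} is a set of consecutive elements of a string.

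Along a parity class, $p_i(x)$ has constant sign and monotone modulus. Summation by parts therefore shows, for real numbers $y_i$ indexed by a string and $H\ge0$, that
\begin{align}
\Big|\sum y_ip_i\Big|&\le H\max|p_i|&&\text{if all segment sums lie in }[-H,H],\label{eq-abel}\\
\sum y_ip_i&\ge\Big(\sum y_i\Big)\min p_i-H\max p_i&&\text{if the string is even and all segment sums are }\ge-H.\label{eq-abel2}
\end{align}
The same holds for any run of consecutive elements of a parity class of $R$.

Let $W_a$ be independent standard Brownian motions, one for each arc. For $x$ in the arc $a$, define
\[
F_j(x):=\sqrt{\frac2{\rho\tau}}\sum_{i\in R_j}\xi_ip_i(x),\qquad
G_j(x):=\sqrt{\frac2\tau}\int_{b_{j-1}}^{b_j}e^{-s/\tau}\,dW_a(s).
\]
With $F:=\sum_jF_j$, we have $f=\sigma(F-\gamma)$ on $\R^*$. On each arc $\sum_jG_j$ has covariance $2\sqrt{\tau\tau'}/(\tau+\tau')$, so we may take $G=\sum_jG_j$.

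When $j$ is understood, we write $v=e^j/\tau(x)$. Put $\phi_j(x):=\sqrt v\,e^{-v/3}$, so that $\phi_j\le C\psi_j$. Let $U_j$ be $e^{-j/2}$ times the largest modulus of a segment sum of the $\xi_i$ in $R_j$, and let $Z_j:=\sup|G_j|/\phi_j$. Since $e^{-b_{j-1}/\tau}\le Ce^{-v/3}$, \eqref{eq-p} and \eqref{eq-abel} give
\begin{equation}\label{eq-size}
|F_j|\le CU_j\phi_j,\qquad|G_j|\le Z_j\phi_j .
\end{equation}
By the inequalities of Doob and Marcinkiewicz--Zygmund, $\E U_j^q\le C_q$ whenever $q\ge2$ and $\E|\xi|^q<\infty$. Integration by parts shows that
\[
Z_j\le Ce^{-j/2}\sum_a\int_0^\infty e^{-y}\sup_{0\le s\le(1+y)e^{j+1}}|W_a(b_{j-1}+s)-W_a(b_{j-1})|\,dy ;
\]
for $j=J$ this uses $\tau\le e^{J+1}$. Hence $\E Z_j^q\le C_q$ for every $q\ge1$. In particular $\P(|G_j|\le C\psi_j\text{ on }\R^*)\ge1/2$. By independence, for any set $\mc J$ of blocks and any nonrandom barrier $\beta$,
\begin{equation}\label{eq-restore}
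\P\Big(\sum_{j\notin\mc J}G_j\ge\beta\Big)\le2^{|\mc J|}\,Q\Big(\beta-C\sum_{j\in\mc J}\psi_j\Big).
\end{equation}

\subsection{Gaussian approximation of the blocks}

We use the invariance principle in the following form. There are numbers $\omega(M)\to0$ such that $\xi_1,\dots,\xi_M$ can be coupled with a standard Brownian motion $B$ so that
\[
\P\Big(\max_{l\le M}|\xi_1+\dots+\xi_l-B(l)|>\omega(M)\sqrt M\Big)\le\omega(M).
\]
This is Donsker's theorem together with Strassen's description of the Prokhorov distance by couplings; see \cite{Bi}. If $\E|\xi|^{2+\kappa}<\infty$ for some $\kappa>0$, one may take $\omega(M)=O(M^{-c})$ for some $c>0$ \cite{Bo}.

\begin{lemma}\label{lem-couple}
There is a coupling in which the pairs $\big((\xi_i)_{i\in R_j},G_j\big)$, $1\le j\le J$, are independent, and there are numbers $\eps_j\in[e^{-j/400},1]$, such that the events
\[
\mc B_j:=\big\{|F_j(x)-G_j(x)|>\eps_j\psi_j(x)\text{ for some }x\in\R^*\big\}
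\]
satisfy $\P(\mc B_j)\le\eps_j^{200}$. The sum $\mc E_N:=\sum_j\eps_j$ depends only on $N,\rho,\delta$, and the law of $\xi$. It is at least $1$, is $o(\log N)$, and is $O(1)$ in the regular case.
\end{lemma}

\begin{proof}
Let $1<j<J$. For a string of $R_j$ and $b_{j-1}\le s\le b_j$, let $S(s)$ be the sum of the $\xi_i$ over its elements with $d(i)<s$. The number of terms differs from $\rho(s-b_{j-1})/2$ by at most $2\delta(e^{j-1})e^j$. The invariance principle and the modulus of continuity of Brownian motion give a coupling in which
\begin{equation}\label{eq-string}
\sup_s\big|S(s)-B\big(\rho(s-b_{j-1})/2\big)\big|\le\eta_je^{j/2},\qquad\eta_j:=C\omega(\lceil e^j\rceil)+C\delta(e^{j-1})^{1/3},
\end{equation}
outside an event of probability at most $\eta_j$. Do this independently for all strings.

Let $B_{\rm ev},B_{\rm od}$ be the Brownian motions attached to the two lower strings. Use
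\[
\rho^{-1/2}(B_{\rm ev}\pm B_{\rm od})\big(\rho(s-b_{j-1})/2\big)
\]
as the increments $W_a(s)-W_a(b_{j-1})$ for the arcs $(0,1]$ and $[-1,0)$, respectively. These are independent standard Brownian increments. Use the upper strings in the same way for $(1,\infty)$ and $(-\infty,-1)$. For $j=1$ and $j=J$, take increments independent of everything else.

Suppose that $1<j<J$ and that \eqref{eq-string} holds for the four strings of $R_j$. If $1<\tau<\sqrt{e^jN}$, then summation by parts shows that the contribution to $F_j$ of the two strings at the near end differs from $G_j$ by at most $C\eta_j\phi_j$. On the other two strings,
\[
|p_i|\le e^{-N/(2\tau)}\le e^{-v/3}\exp\big(-\tfrac16e^{(J-j)/2}\big),
\]
so they contribute at most $CU_je^{-(J-j)}\phi_j$. For the remaining $x$ we use \eqref{eq-size} and $\phi_j/\psi_j=v^{1/10}e^{-2v/15}$. This ratio is at most $Ce^{-j}$ if $\tau=1$, and at most $e^{-(J-j)/20}$ if $\tau\ge\sqrt{e^jN}$. Altogether,
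\[
\sup|F_j-G_j|/\psi_j\le C\eta_j+C(U_j+Z_j)\big(e^{-j}+e^{-(J-j)/20}\big).
\]
By Markov's inequality, the supremum exceeds
\[
\pi_j:=\min\big\{1,\ C'(\eta_j+e^{-j/2}+e^{-(J-j)/40})\big\}
\]
with probability at most $\pi_j$, for a suitable $C'\ge1$. Put $\pi_1=\pi_J=1$ and $\eps_j:=\pi_j^{1/200}$. The claims about $\mc E_N$ hold because $\eta_j\to0$, exponentially fast in the regular case.
\end{proof}

We work with this coupling from now on, and call block $j$ \emph{bad} if $\mc B_j$ occurs.

\subsection{Lower bound}

We need two constructions. The first provides a replacement for a bad block.

\begin{lemma}\label{lem-bump}
There are $j_1$ and $C_1\ge1$ such that, for $j_1\le j\le J$ and $0\le z\le e^{j/400}$,
\[
\P\big(F_j\ge z\phi_j\one_{\{\tau>1\}}-C_1\eps_j\psi_j\text{ on }\R^*\big)\ge\exp\big(-C((1+z)/\eps_j)^{66}\big).
\]
\end{lemma}

\begin{proof}
Let $y:=\lceil((1+z)/\eps_j)^{33}\rceil$ and $H:=e^{j/2}/y$. Then $y\le Ce^{33j/200}$, so $H$ is large when $j_1$ is. Divide each string of $R_j$ into $y^2$ consecutive groups of $\asymp H^2$ elements. Consider the event that all partial sums in a group lie in $[-2H,2H]$ and that its total lies in a specified one of the intervals $[H,2H]$, $[0,H]$, $[-H,0]$. By Donsker's theorem it has probability at least $c$.

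In the even strings, specify $[H,2H]$ for every group. In the odd strings, proceed group by group, specifying $[-H,0]$ if the running sum is nonnegative and $[0,H]$ otherwise. All requirements are met with probability at least $e^{-Cy^2}$. When they are, the odd segment sums lie in $[-6H,6H]$, the even segment sums are at least $-6H$, and each even string has total at least $y^2H=ye^{j/2}$.

If $\tau>1$, then by \eqref{eq-p} one of the even strings has $\min p_i\ge e^{-3v}$. So \eqref{eq-abel} and \eqref{eq-abel2} give
\[
F_j\ge y\sqrt v\,e^{-3v}\one_{\{\tau>1\}}-Cy^{-1}\phi_j .
\]
The weighted inequality of arithmetic and geometric means gives
\[
ye^{-3v}+\eps_je^{-v/4}\ge(ye^{-3v})^{1/33}(\eps_je^{-v/4})^{32/33}\ge ze^{-v/3}.
\]
Since $y^{-1}\le\eps_j$ and $\sqrt v\,e^{-v/4}\le C\psi_j$, the lemma follows.
\end{proof}

The second construction handles the first few blocks, where no Gaussian approximation is available. It is the only place where Definition~\ref{def-nice}(ii) is used.

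\begin{lemma}\label{lem-seed}
Suppose that the data are nice. There is $c_0>0$ such that, for every sufficiently large $M$ and every $N\ge3M$, the following holds with probability at least $c(M)>0$:
\[
\frac mw+\sum_{d(i)<M}\xi_ip_i\ge c_0\tau\quad\text{where }\tau\le M,\qquad\text{and}\qquad\sum_{d(i)<M}\xi_ip_i\ge c_0M\quad\text{where }\tau\ge M.
\]
\end{lemma}

\begin{proof}
Enlarging $K$, we may assume that $\mc V\cap[-K,K]$ has greatest element $\alpha>0$ and least element $\alpha'<0$. Let $a_i^+$ be $\alpha$ for even $i$ and $0$ for odd $i$. By balance and \eqref{eq-p}, there is $c_1>0$ such that
\begin{equation}\label{eq-even}
\sum_{d(i)<M}a_i^+p_i\ge c_1\min\{\tau,M\}\qquad\text{whenever }\min\{\tau,M\}\text{ is sufficiently large.}
\end{equation}
Also, $m/w\ge-K\sqrt\tau$ by Definition~\ref{def-nice}(i).

We pass gradually from the values $a_i$ of Definition~\ref{def-nice} to the values $a_i^+$. Let $L$ be large. Let $\lambda(s)$ be $0$ for $s\le L$, be $1$ for $s\ge L^2$, and be linear in $\log s$ in between. Put
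\[
a_i':=(1-\lambda(d(i)))\,a_i+\lambda(d(i))\,a_i^+\in[\alpha',\alpha].
\]
By \eqref{eq-p},
\[
\sum_{i\in R}|\lambda(d(i))-\lambda(\tau)|\,|p_i|\le\frac4{\log L}\sum_{d\ge0}\Big|\log\frac{\max\{d,1\}}\tau\Big|e^{-d/\tau}\le\frac{C\tau}{\log L}.
\]
Therefore
\[
\frac mw+\sum_{i\in R}a_i'p_i=(1-\lambda(\tau))\Big(\frac mw+\sum_{i\in R}a_ip_i\Big)+\lambda(\tau)\Big(\frac mw+\sum_{i\in R}a_i^+p_i\Big)+O\Big(\frac\tau{\log L}\Big).
\]
Suppose that $\tau\le\sqrt M$. The first bracket is at least $\tau/K$. The second matters only if $\tau>L$, and is then at least $c_1\tau/2$ by \eqref{eq-even}. So the left side is at least $(c_2-C/\log L)\tau$, where $c_2:=\min\{1/K,c_1/2\}$.

Next we round the $a_i'$ to points of $\mc V$. For $d(i)\le L$, keep $a_i'':=a_i'=a_i$. Go through the remaining indices of each parity in increasing order, choosing $a_i''=\alpha'$ if the running sum of $a''-a'$ is nonnegative and $a_i''=\alpha$ otherwise. The running sums stay in $[-2K,2K]$. By \eqref{eq-p} and \eqref{eq-abel},
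\[
\Big|\sum_{d(i)<M}(a_i''-a_i')p_i\Big|\le Ce^{-L/\tau}\le C\min\{1,\tau/L\}.
\]
For $\tau\le\sqrt M$ we also have $\sum_{d(i)\ge M}|a_i'p_i|\le C\tau e^{-\sqrt M}$. Fix a large $L$, and then take $M$ large. We obtain
\[
\frac mw+\sum_{d(i)<M}a_i''p_i\ge\frac{c_2\tau}2\qquad\text{for }\tau\le\sqrt M .
\]
For $\tau\ge\sqrt M$, we use \eqref{eq-even} and the fact that $a_i'=a_i^+$ when $d(i)\ge L^2$ to get
\[
\sum_{d(i)<M}a_i''p_i\ge c_1\min\{\tau,M\}-CL^2 .
\]
Since $m/w\ge-K\sqrt\tau$, the inequalities of the lemma hold with $a_i''$ in place of $\xi_i$ and constant $c_2/2$.

They still hold, with $c_0=c_2/4$, if $|\xi_i-a_i''|<M^{-2}$ for each of the at most $2M+2$ indices involved. By compactness, $\P(|\xi-a|<M^{-2})$ is bounded away from zero for $a\in\mc V\cap[-K,K]$. This gives $c(M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-compare}(a)]
Let $j_0\ge j_1$ be a large constant, to be chosen below, and put $M:=e^{j_0}$ and $\Omega:=\{\tau\ge M\}$. Assume that $J>j_0+1$. Define
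\[
\beta:=\gamma+C_1\sum_j\eps_j\psi_j\ \text{ on }\Omega,\qquad\beta:=-\infty\ \text{ off }\Omega .
\]
This barrier is bounded above by a constant independent of $j_0$, and the constants $C$ and $A$ below do not depend on $j_0$. Lemma~\ref{lem-lip} gives
\begin{equation}\label{eq-Qbeta}
Q(\beta)\ge e^{-C\mc E_N}Q(\gamma).
\end{equation}

\emph{Step 1: conditioning.} Let $\P^*$ and $\E^*$ denote probability and expectation given $\{G\ge\beta\}$. By \eqref{eq-size}, \eqref{eq-restore}, and Lemma~\ref{lem-gain}, the probability of $\{G\ge\beta\}$ given the $j$th pair is at most $C(1+Z_j)^AQ(\beta)$. Hence, for any nonnegative function $\Psi$ of that pair,
\begin{equation}\label{eq-marginal}
\E^*\Psi\le C\,\E\big[\Psi(1+Z_j)^A\big].
\end{equation}
In particular $\E^*Z_j\le C$. By Markov's inequality and a union bound, the event
\[
\mc Z:=\big\{Z_j\le e^{\max\{j,j_0\}/400}\text{ for all }j\big\}
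\]
has $\P^*(\mc Z)\ge1/2$ if $j_0$ is large. Let
\[
X:=\sum_{j>j_0}\one_{\mc B_j}\big((1+Z_j)/\eps_j\big)^{66}.
\]
By \eqref{eq-marginal} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-X}
\E^*X\le C\sum_j\eps_j^{-66}\,\P(\mc B_j)^{1/2}\le C\mc E_N .
\end{equation}

\emph{Step 2: replacing the bad blocks.} Let $(\xi_i')$ be a copy of $(\xi_i)$ independent of everything so far. For $i\in R_j$, put $\tilde\xi_i:=\xi_i'$ if $j\le j_0$ or block $j$ is bad, and $\tilde\xi_i:=\xi_i$ otherwise. Define $\tilde F_j$, $\tilde F$, and $\tilde f$ using $\tilde\xi$. The blocks of $\tilde\xi$ are independent, and the law of the $j$th is at most $1+\P(\mc B_j)$ times the law of $(\xi_i)_{i\in R_j}$. Therefore
\begin{equation}\label{eq-tilde}
P(\tilde f)\le e^{\mc E_N}P(f).
\end{equation}
Let $\mc G$ be the event that all of the following hold:
\begin{itemize}
\item $G\ge\beta$, and $\mc Z$ occurs;
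\item $\xi'$ satisfies the inequalities of Lemma~\ref{lem-seed};
\item on each bad block $j>j_0$, $\xi'$ satisfies the inequality of Lemma~\ref{lem-bump} with $z=Z_j$.
\end{itemize}
Integrate first over $\xi'$, and then apply Jensen's inequality to $\P^*(\,\cdot\mid\mc Z)$. This gives
\begin{equation}\label{eq-good}
\P(\mc G)\ge c(M)\,Q(\beta)\,\E^*\big[\one_{\mc Z}e^{-CX}\big]\ge\tfrac12c(M)\,Q(\beta)\exp(-2C\,\E^*X).
\end{equation}

\emph{Step 3: positivity.} We show that $\tilde f>0$ on $\R$ when $\mc G$ occurs. For every $j>j_0$, whether or not it is bad, we have
\[
\tilde F_j\ge G_j-C_1\eps_j\psi_j\ \text{ on }\Omega,\qquad\tilde F_j\ge-Ce^{j/400}\psi_j\ \text{ on }\R^* .
\]
On $\Omega$, Lemma~\ref{lem-seed} gives $\sum_{j\le j_0}\tilde F_j\ge c_0M/\sqrt\tau$, whereas $\sum_{j\le j_0}|G_j|\le CM^{1/2+1/400}/\sqrt\tau$. So for large $j_0$,
\[
\tilde F>G-C_1\sum_j\eps_j\psi_j\ge\gamma\qquad\text{on }\Omega .
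\]
Off $\Omega$, Lemma~\ref{lem-seed} gives $\sum_{j\le j_0}\tilde F_j\ge\gamma+c_0\sqrt\tau$. As $\psi(v)\le C/v$ and $\tau<M$,
\[
\sum_{j>j_0}e^{j/400}\psi_j\le C\tau M^{-399/400}\le CM^{-199/400}\sqrt\tau .
\]
So for large $j_0$ we have $\tilde F\ge\gamma+c_0\sqrt\tau/2$ off $\Omega$. Thus $\tilde f>0$ on $\R^*$. If $r>0$, then $\tilde f(0)=m(0)>0$. If $r=0$, the last bound shows that $\tilde f$ is bounded away from zero near the origin, so again $\tilde f(0)>0$.

Fix $j_0$ large enough for all these requirements. Then $P(\tilde f)\ge\P(\mc G)$, and (a) follows from \eqref{eq-Qbeta}, \eqref{eq-X}, \eqref{eq-tilde}, and \eqref{eq-good}. The constant $c(M)$ is absorbed because $\mc E_N\ge1$.
\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm-compare}(b),(c)]
For (b), take $\beta=\min\{\gamma,0\}$ and $A=19/10$. For (c), take $\beta=\gamma$ and $A=A(K)$. In both cases $\E U_j^{20A/19}\le C$, so H\"older's inequality gives
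\[
\E\big[\one_{\mc B_j}(1+U_j)^A\big]\le C\,\P(\mc B_j)^{1/20}\le C\eps_j .
\]
If $f>0$ and the set of bad blocks is $\mc J$, then by \eqref{eq-size},
\[
\sum_{j\notin\mc J}G_j\ge\beta-\sum_{j\notin\mc J}\eps_j\psi_j-C\sum_{j\in\mc J}U_j\psi_j .
\]
For fixed $\mc J$, the left side is independent of the pairs indexed by $\mc J$. Condition on these pairs, apply \eqref{eq-restore}, and then apply Lemma~\ref{lem-gain} once for each $j$. All the barriers that occur lie below $\beta$, so the same constants serve at every step. We obtain
\[
\P(f>0\text{ on }\R,\text{ and the bad set is }\mc J)\le Q(\beta)\prod_{j\notin\mc J}(1+C\eps_j)\prod_{j\in\mc J}C\,\E\big[\one_{\mc B_j}(1+U_j)^A\big].
\]
Summing over $\mc J$ gives $P(f)\le Q(\beta)\prod_j(1+C'\eps_j)\le e^{C'\mc E_N}Q(\beta)$.
\end{proof}

This completes the proofs of Theorems~\ref{thm-compare} and~\ref{thm-main}.

\section{Proofs of Theorem~\ref{thm-gap} and the corollaries}\label{sec-apps}

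\subsection{Checking niceness}

\begin{lemma}\label{lem-nice}
Let $n$ and $s$ be even. Let $f$ be a polynomial of degree at most $n$ whose random coefficients are indexed by $R$, where $\{0,\dots,n-s\}\subset R\subset[0,n-s+K]$, and whose other coefficients are fixed. Suppose that $m(x)\ge-K|x|^{N/2}$ on $[-1,1]$. Suppose also that the random coefficients of degree greater than $n-s$ can be given values in $\mc V\cap[-K,K]$ so that the terms of degree greater than $n-s$ sum to $x^ng(1/x)$, where
\[
g\ge0\text{ on }[-1,1],\qquad g\ge1/K\text{ on }[-\tfrac12,\tfrac12].
\]
Then, for large $N$, the data are nice with a constant depending only on $K$ and the law of $\xi$.
\end{lemma}

\begin{proof}
We have $m\ge-K$ on $[-1,1]$, and $m\ge x^ng(1/x)-K^2w\ge-K^2w$ elsewhere. This gives (i).

For (ii), choose $\alpha>0>\alpha'$ in $\mc V$ and an even $\ell$ with $(\ell-1)\alpha+\alpha'>0$. Put
\[
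q(y)=\sum_{l\ge0}q_ly^l:=\frac{\alpha(1+y+\dots+y^{\ell-2})+\alpha'y^{\ell-1}}{1-y^\ell}.
\]
All $q_l$ lie in $\mc V$. On $[-1,0]$ the first part of the numerator is positive and the second is nonnegative. On $(0,1]$ the numerator is at least $((\ell-1)\alpha+\alpha')y^{\ell-1}>0$. Hence $q(y)\ge c/(1-|y|)\ge c\tau(y)$ for $0<|y|<1$.

Take $a_i=q_i$ for $i\le N/2$, take $a_i=q_{n-s-i}$ for $N/2<i\le n-s$, and use the given values in higher degrees. Suppose that $\tau\le\sqrt N$. Up to an error $O(Ne^{-\sqrt N/2})w$, the function $m+\sum a_ix^i$ is at least $q(x)$ if $|x|<1$, and equals $x^ng(1/x)+x^{n-s}q(1/x)$ if $|x|>1$. In the latter case both terms are nonnegative. The first is at least $c\tau w$ for $|x|\ge2$, and the second is at least $c\tau w$ for $|x|\le2$.
\end{proof}

\subsection{Consecutive fixed coefficients}

Here $R=\{0,\dots,N\}$ with $N=n-k$, and we write $u=1/\tau$. We use the following observation. If on an arc, in the range $1<\tau<N$, either $|\gamma|\le C\sqrt u$, or $\log|\gamma|$ is monotone in $\log u$ with slope at least $1/2$ in absolute value, then the arc contributes $O(1)$ to $\Theta$. Indeed, the cells at the two extremes contribute at most $1$ each, and the others are dominated by geometric series. Since $\E\xi^2=1$, we may fix $a\in\mc V$ with $|a|\le1$.

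\begin{proof}[Proof of Theorem~\ref{thm-gap}]
For later use we allow any fixed leading coefficient $b\ge1$, so that $m=bx^n$. Lemma~\ref{lem-nice} applies with $s=k$ and $g=b$ if $k$ is even, and with $s=k+1$ and $g=b+ay^k$ if $k$ is odd. The constants do not depend on $k$.

On the two inner arcs $|\gamma|\le C\sqrt u$, so each contributes $\log N+O(1)$ to $\Lambda$. On the two outer arcs $|\gamma|=b\sqrt{2u}\,e^{ku}$ for $1/N<u<1$. This expression is increasing in $u$. At $u=D(\log2k)/k$, it is less than $1$ if $D$ is a small constant and greater than $1$ if $D$ is a large constant. So it equals $1$ at a point $u_*\asymp(\log2k)/k$, and each outer arc contributes $\log(1+Nu_*)+O(1)$. Hence $\Theta=O(1)$ and
\[
\Lambda=2\log N+2\log\Big(1+\frac{N\log2k}k\Big)+O(1).
\]
Now apply Theorem~\ref{thm-main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-ones}]
Here $m=x^{N+1}+\dots+x^{N+k}$, so $|m|\le|x|^{N+1}$ on $[-1,0]$ and $m\ge0$ on $[0,1]$. Lemma~\ref{lem-nice} applies with $s=k$ and $g=(1-y^k)/(1-y)$ if $k$ is even. If $k$ is odd, it applies with $s=k+1$ and $g=(1-y^{k-1})/(1-y)+y^{k-1}(1+ay)$.

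The table gives $|\gamma|$ for $1/N<u<1$, and the contribution of each arc to $\Lambda$ up to $O(1)$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
\text{arc}&|\gamma|&\text{contribution to }\Lambda\\\hline
{[-1,0)}&O(\sqrt u)&\log n\\
(0,1]&\sqrt{2u}\sum_{l=1}^ke^{-(N+l)u}&\log n-\log\log(2+k^2/n)\\
(1,\infty)&\sqrt{2u}\sum_{l=1}^ke^{lu}&\log(1+n/k^2)\\
(-\infty,-1)&\sqrt{2u}\,(e^{ku}-(-1)^k)/(1+e^{-u})&\log\big(n(\log2k)/k\big)
\end{array}
\]
In the second row, the logarithmic slope is at most $1/2-Nu\le-1/2$, and $|\gamma|$ lies between $k\sqrt{2u}\,e^{-2Nu}$ and $k\sqrt{2u}\,e^{-Nu}$. So the range where $|\gamma|\le1$ begins at $Nu\asymp\log(2+k^2/n)$. In the last two rows, the logarithmic slope is at least $1/2$, and the expressions equal $1$ at $u\asymp k^{-2}$ and $u\asymp(\log2k)/k$, respectively. This justifies the table and shows that $\Theta=O(1)$. Theorem~\ref{thm-main} gives the result.
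\end{proof}

\subsection{Scattered fixed coefficients and thresholds}

\begin{proof}[Proof of Corollary~\ref{cor-scatter}]
Let $0<|x|\le1$, and let $\nu$ be a random integer in $\{1,\dots,n+1\}$ with $\P(\nu\ge s)=|x|^{s-1}$. Then $\E\nu\le C\tau$. Summing by parts, and separating the cases $\nu\le\sqrt\tau$ and $\nu>\sqrt\tau$, we get
\[
|m(x)|\le\E\big[\delta(\nu)\sqrt\nu\big]\le\delta(1)\tau^{1/4}+C\delta(\sqrt\tau)\sqrt\tau .
\]
The same bound holds for $|x|^{-n}|m(x)|$ when $|x|>1$. Since $N\ge n-K$, we have $w\asymp\max\{1,|x|^n\}$ where $\tau>1$. Hence $|\gamma|\le C(\tau^{-1/4}+\delta(\sqrt\tau))$ there. It follows that $\Lambda=4\log n+O(1)$ and $\Theta=o(\log n)$, with $\Theta=O(1)$ in the regular case. Apply Theorem~\ref{thm-main}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk-examples}]
Since $0,n\in R$, the bound just proved gives $m/w\ge-C\sqrt\tau$ everywhere, which is Definition~\ref{def-nice}(i). Choose $\alpha>0$ in $\mc V$, and set $a_i=\alpha$ for even $i$.

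If $\xi$ is unbounded above, change $a_0$ and $a_n$ to a common large value in $\mc V$, and choose bounded $a_i\in\mc V$ for odd $i$ with bounded running sums. By \eqref{eq-abel} and balance, $\sum a_ip_i\ge a_0+c\tau-C$, which gives (ii).

If $\xi$ is symmetric and $m=0$, let $a_i$ alternate between $\alpha$ and $-\alpha$ along the odd elements of $R$. These terms contribute at least $-\alpha\min\{|x|,1/|x|\}$ to $\sum a_ip_i$. So this sum is at least $\alpha(1-e^{-1/\tau})$ for $\tau<N$, and also at least $c\tau-C$. Again (ii) follows. A union of residue classes to a fixed odd modulus is balanced with $\delta(s)=C/s$.

In the last example, $R$ is balanced with $\rho=1$ and $\delta(s)=Cs^{\theta-1}$. The data are nice by the argument for unbounded $\xi$, because $m\ge0$. By \eqref{eq-p}, $|\gamma|\ge c\tau^{\theta-1/2}$ for large $\tau$. So $\Lambda$ and $\Theta$ are bounded, and $P(f)\asymp1$.
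\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-KS}]
Under $(*)$, the data are nice by Lemma~\ref{lem-nice}, and Corollary~\ref{cor-scatter} applies with $\rho=1$ and $\delta(s)=Cs^{-1/2}$.

Now suppose that $0\in\mc V$ and that $P(f_n)>0$ for some even $n\ge\max T$. Take a positive realization of $f_n$ whose random coefficients lie in $\mc V$, and let $g(y)=y^nf_n(1/y)$. Then $g>0$ on $\R^*$. If $g(0)=0$, then $0\notin T$, and we may raise the constant term of $g$ to a positive element of $\mc V$. Appending the coefficient $g_{n+1}=0$ gives $(*)$ with $s=n+2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk-threshold}]
Replace $m$ by the continuous function $m':=m-t\sqrt{\E f^2}$. By \eqref{eq-p}, $|m'-m|\le|t|(|m|+C\sigma)$. So the new barrier satisfies $|\gamma'-\gamma|\le|t|(|\gamma|+C)$. For large $N$ this gives $\Theta(\gamma')\le4\Theta+C|t|\log N$. Moreover, the conditions $|\gamma|\le1$ and $|\gamma'|\le1$ can disagree only in the at most $2\Theta$ cells where $|\gamma|$ takes a value in $[1/2,2]$. Hence $\Lambda(\gamma')=\Lambda+O(\Theta)$.

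Definition~\ref{def-nice}(i) is preserved with a larger $K$. For (ii), put $V=\sum a_ix^i$. Since $|V|\le C\tau w$, we have $m'+V\ge(1-|t|)(m+V)-C|t|\tau w$ where $\tau\le\sqrt N$. So Theorem~\ref{thm-main} applies to $m'$ and gives the same estimate.
\end{proof}

\subsection{Algebraic integers}

\begin{proof}[Proof of Corollary~\ref{cor-alg}]
By Newton's identities, the trace conditions say that $p_1=\dots=p_{k-1}=0$. Fix $n$ and $k$, and consider the monic integer polynomials of this form with $|p_i|\le H^i$, as $H\to\infty$. Their number has order $H^{k+(k+1)+\dots+n}$, and their roots are $O(H)$.

Suppose that one of them factors into monic integer polynomials of degrees $d$ and $n-d$, with $1\le d\le n/2$. The $i$th coefficient after the leading one in each factor is $O(H^i)$. The factor of degree $d$ determines the first $k-1$ such coefficients of the other factor. Hence the proportion of polynomials with such a factorization is
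\[
O\big(H^{(1+\dots+d)-((n-d+1)+\dots+n)}\big)=O(H^{-d(n-d)}).
\]
So the reducible polynomials have density zero. Each irreducible one accounts for exactly $n$ algebraic integers.

Replacing $p_i$ by $p_i/H^i$ does not affect positivity. The rescaled coefficient vectors equidistribute in $[-1,1]^{n-k+1}$. Those that give positive polynomials form a convex set, whose boundary has measure zero. The required density is therefore $P\big(\sqrt3\,x^n+\sum_{i\le n-k}\xi_ix^i\big)$, with $\xi$ uniform on $[-\sqrt3,\sqrt3]$. This is the case $b=\sqrt3$ of the proof of Theorem~\ref{thm-gap}.
\end{proof}

\begin{thebibliography}{DPSZ02}

\bibitem[AD13]{AD} F.~Aurzada and S.~Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:236--251, 2013.

\bibitem[Bil99]{Bi} P.~Billingsley. \emph{Convergence of probability measures}. Second edition, Wiley, 1999.

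\bibitem[Bor73]{Bo} A.~A.~Borovkov. On the rate of convergence for the invariance principle. \emph{Theory Probab. Appl.}, 18:207--225, 1973.

\bibitem[DM15]{DM} A.~Dembo and S.~Mukherjee. No zero-crossings for random polynomials and the heat equation. \emph{Ann. Probab.}, 43:85--118, 2015.

\bibitem[DPSZ02]{DPSZ} A.~Dembo, B.~Poonen, Q.-M.~Shao, and O.~Zeitouni. Random polynomials having few or no real zeros. \emph{J. Amer. Math. Soc.}, 15:857--892, 2002.

\bibitem[Do21]{Do} Y.~Q.~Do. Real roots of random polynomials with coefficients of polynomial growth: a comparison principle and applications. \emph{Electron. J. Probab.}, 26, 2021.

\bibitem[DNO26]{DNO} Y.~Q.~Do, N.~D.~V.~Nguyen, and S.~O'Rourke. Real roots of non-centered random polynomials. arXiv:2605.26402, 2026.

\bibitem[FFM21]{FFM} N.~D.~Feldheim, O.~N.~Feldheim, and S.~Mukherjee. Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820, 2021.

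\bibitem[FTZ22]{FTZ} W.~FitzGerald, R.~Tribe, and O.~Zaboronski. Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. \emph{Ann. Probab.}, 50:2409--2474, 2022.

\bibitem[GM24]{GM} P.~Ghosal and S.~Mukherjee. Universality of persistence of random polynomials. arXiv:2410.20714, 2024.

\bibitem[KS24]{KS} M.~C.~King and A.~A.~Swaminathan. Universality theorems for zeros of random real polynomials with fixed coefficients. arXiv:2409.02717, 2024.

\bibitem[PS18]{PS} M.~Poplavskyi and G.~Schehr. Exact persistence exponent for the $2D$-diffusion equation and related Kac polynomials. \emph{Phys. Rev. Lett.}, 121:150601, 2018.

\bibitem[Pr\'e73]{Pr} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem[Sle62]{Sl} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.}, 41:463--501, 1962.

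\end{thebibliography}
\end{document}
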